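# Local Minimizers of Nonconvex CVaR Support Vector Classification: A Sharp Threshold for Gaussian Classes as β → 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda's β-SVC, which is equivalent to Extended ν-SVC, is nonconvex for large β and is then usually solved by local search. We determine how much accuracy local optimality can guarantee for the linear kernel and two equally likely classes $N(\pm\mu,I_n)$ with $\|\mu\|$ fixed. We assume that $\nu=1-\beta\to0$ and $\nu m/n\to\infty$, where $m$ is the sample size. The dimension $n\ge2$ may be fixed or may grow.

In this regime the global minimizer attains the Bayes error in the limit. The local minimizers are governed by $\tau=\lim \nu m/((n-1)\ln\ln(1/\nu))$. For finite τ we find, with probability tending to one, which spherical caps of fixed radius contain local minimizers, and the exponent of their number. If $\tau\|\mu\|^2\le1$, their test errors fill the interval from the Bayes error to one minus the Bayes error. If $\tau\|\mu\|^2>1$, the interval splits in two, and the upper part survives for every finite τ.

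**Keywords:** support vector machines, conditional value-at-risk, extended ν-SVM, local minimizers, second moment method

## 1 Introduction

Given training data $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, the classification model β-SVC [6, 15] minimizes the conditional value-at-risk (β-CVaR) [13] of the negative margin:

$$\min_{\|w\|=1,\ b,\ \alpha}\ F(w,b,\alpha):=\alpha+\frac1{(1-\beta)m}\sum_{i=1}^m\big[-y_i(\langle w,x_i\rangle+b)-\alpha\big]^+ . \tag{1}$$

With $\nu=1-\beta$, this is Extended ν-SVC of Perez-Cruz et al. [11]. If the optimal value is negative, (1) reduces to a convex problem. For larger β it is nonconvex, and local algorithms are used [6, 11, 16]. Takeda [15] shows that ν still controls the fractions of margin errors and support vectors at their KKT points. She proposes a local minimizer as a cheaper substitute for a global one, and suggests in closing that the global one may predict better.

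We measure the difference for two equally likely classes $N(\pm\mu,I_n)$ with $\|\mu\|=\Delta$. Let Ψ be the upper tail function of the standard normal law, so that the Bayes error is $\Psi(\Delta)$. Suppose that $\nu\to0$, $\nu m/n\to\infty$ and

$$\frac{\nu m}{(n-1)\ln\ln(1/\nu)}\to\tau<\infty .$$

Take a spherical cap of fixed radius, and let $s$ be the minimum of $\Delta^2-\langle w,\mu\rangle^2$ over it. We prove that, with probability tending to one, the cap contains

$$\big(\ln(1/\nu)\big)^{(n-1)(1-\tau s+o(1))/2}$$

locally optimal normal vectors $w$ if $\tau s<1$, and none if $\tau s>1$. Table 1 lists the consequences for the test error. In particular, no guarantee better than $1-\Psi(\Delta)$ holds for all local minimizers, although the global minimizer is consistent.

*Table 1: Limiting test errors in the regime above. Here $x_\tau=\sqrt{\Delta^2-1/\tau}$.*

| | global minimizer | local minimizers |
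|---|---|---|
| $\tau\Delta^2\le1$ | $\Psi(\Delta)$ | $[\Psi(\Delta),1-\Psi(\Delta)]$ |
| $1<\tau\Delta^2<\infty$ | $\Psi(\Delta)$ | $[\Psi(\Delta),\Psi(x_\tau)]\cup[1-\Psi(x_\tau),1-\Psi(\Delta)]$ |

For smooth losses, the empirical landscape resembles the population landscape once the sample is large [8]. For weakly convex losses, which include CVaR, Davis and Drusvyatskiy [3] prove graphical convergence of subdifferentials. The closest work is by Wang, Díaz and Jiang [18]. In a nonsmooth problem with Gaussian data, they find spurious minimizers near population saddles. The expected number grows at least polynomially in $m$, and one exists with limiting probability above 0.136. A related clustering of equilibria on finely discretized convex surfaces is described in [4].

In high dimension, Kac–Rice formulas estimate the expected number of local minimizers of smooth empirical risks [1, 7, 9]. An expectation bounds the typical number only from above. Matching lower bounds are known in special cases, such as pure spherical spin glasses [14]. We obtain matching bounds for (1), with probability tending to one, and at directions far from every population critical point. We know of no earlier count of the local minimizers of (1).

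Three ideas come from elsewhere. The upper bound counts facets in the manner of Rényi and Sulanke [12]. The lower bound amplifies a second moment estimate by concentration, as Frieze [5] did for random graphs. An entropy of $\ln q$ per dimension at margin $-q$ also appears in the feasibility threshold of the negative perceptron, found by Montanari, Zhong and Zhou [10].

Section 2 sets up the model and treats the global minimizer. Sections 3 and 4 bound the number of local minimizers from above and from below. Section 5 combines the bounds and derives the test errors.

## 2 β-SVC for Two Gaussian Classes

### 2.1 Model and Notation

The data are independent, $y_i$ is uniform on $\{\pm1\}$, and $x_i\sim N(y_i\mu,I_n)$ given $y_i$. Write $-y_ix_i=u_i=g_i-\mu$. The $g_i$ are standard Gaussian vectors, independent of the labels. The test error of $\mathrm{sign}(\langle w,x\rangle+b)$, for $\|w\|=1$, is

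$$R(w,b)=\tfrac12\Psi(\langle w,\mu\rangle+b)+\tfrac12\Psi(\langle w,\mu\rangle-b). \tag{2}$$

Put

$$d=n-1,\qquad k=\nu m,\qquad h=k/2,\qquad L=\ln\ln(1/\nu),\qquad \Psi(q)=\nu .$$

Let $P_w$ be the projection onto $w^\perp$, and put $\mu_w=P_w\mu$ and $s(w)=\|\mu_w\|^2=\Delta^2-\langle w,\mu\rangle^2$. Limits are taken along a sequence of problems that satisfies

> **(A)** $n\ge2$, $\Delta>0$ is fixed, $\nu\to0$, $k/n\to\infty$, and $k/(dL)\to\tau\in[0,\infty]$.

We write "w.h.p." for "with probability tending to one". Let $M_y$ be the index set of class $y$, and let $m_y=|M_y|$. We condition on the labels throughout. Under (A) we may assume that $m_y=(1/2+o(1))m$.

Let γ be standard normal, with density ψ. We use $\ln q=L/2+O(1)$ and, for $x>0$ and $t\ge0$,

$$\Psi(x+t)\le\Psi(x)e^{-xt},\qquad E[\gamma-x]^+\le\Psi(x)/x. \tag{3}$$

For $\xi\in\mathbb R^N$ and real $0<j\le N$, the mean of the $j$ largest entries is

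$$T_j(\xi)=\min_a\Big\{a+\frac1j\sum_i[\xi_i-a]^+\Big\}=\max\Big\{\sum_i\lambda_i\xi_i:\ 0\le\lambda_i\le\frac1j,\ \sum_i\lambda_i=1\Big\}.$$

It is sublinear and $j^{-1/2}$-Lipschitz in ξ, and nonincreasing in $j$. Substituting $a_y=\alpha+yb$ in (1) gives, when $h<\min_y m_y$,

$$\phi(w):=\min_{b,\alpha}F(w,b,\alpha)=\frac12\sum_{y=\pm1}T_h\big((\langle w,u_i\rangle)_{i\in M_y}\big). \tag{4}$$

We use two standard facts about Gaussian vectors.

* **Concentration** [2, Theorem 5.6]. If $f$ is a $K$-Lipschitz function of a standard Gaussian vector, then $P(f-Ef\ge t)\le\exp(-t^2/(2K^2))$.
* **Uniform deviation** [17, Theorem 11.1.5]. If $G$ is a standard Gaussian $N\times n$ matrix and $f$ is sublinear with $f(\xi)\le K\|\xi\|$, then, for an absolute constant $C$,

$$E\sup_{\|w\|=1}|f(Gw)-Ef(Gw)|\le CK\sqrt n. \tag{5}$$

### 2.2 Local and Global Minimizers

Call $w$ a *local solution* if $(w,b,\alpha)$ is a local minimizer of (1) for some $(b,\alpha)$. By convexity in $(b,\alpha)$, this pair attains the minimum in (4). Since $F\ge\phi$, every local minimizer of φ on the sphere is a local solution.

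**Proposition 2.1** *Let $h<\min_y m_y$, $\|w\|=1$ and $\phi(w)>0$. Then $w$ is a local solution if and only if the directional derivative $\phi'(w;v)$ is positive for every nonzero $v\perp w$.*

**Proof:** Extend $F$ and φ by their formulas to all $w\in\mathbb R^n$. They are convex, piecewise linear and positively homogeneous.

Let $\theta=(w,b,\alpha)$ be a local minimizer, and suppose that $\phi'(w;v)\le0$ for some nonzero $v\perp w$. After shrinking $v$, we have $\phi(w+v)\le\phi(w)$. Let $\theta'=(w+v,b',\alpha')$ attain $\phi(w+v)$, and put $\theta_t=(1-t)\theta+t\theta'$. For $0<t\le1$ we have $F(\theta_t)\le F(\theta)$ and $\|w+tv\|>1$. Thus $\theta_t/\|w+tv\|$ is feasible and strictly better than θ. Letting $t\to0$ gives a contradiction.

Conversely, positivity of the derivatives gives $\phi(w+v)\ge\phi(w)+c\|v\|$ for some $c>0$ and all $v\perp w$. Normalizing $w+v$ costs only $O(\|v\|^2)$. ∎

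**Proposition 2.2** *Assume (A). W.h.p., uniformly over unit vectors $w$ and pairs $(b,\alpha)$ attaining (4),*

$$\phi(w)=q-\langle w,\mu\rangle+o(1),\qquad b=o(1),\qquad R(w,b)=\Psi(\langle w,\mu\rangle)+o(1).$$

*In particular, w.h.p. the optimal value of (1) is positive, and every global minimizer has test error $\Psi(\Delta)+o(1)$.*

**Proof:** Fix a class $y$, and write $T_j$ for $T_j((\langle w,g_i\rangle)_{i\in M_y})$. Its mean $t_j$ does not depend on $w$. By (5), w.h.p. $T_j=t_j+o(1)$ uniformly in $w$, for $j=h$ and $j=2h$.

Taking $a=q$ and using (3) gives $t_{2h}\le t_h\le q+o(1)$. Let $\Psi(q')=4\nu$, so that $q'=q-o(1)$ by (3). For a fixed $w$, w.h.p. more than $2h$ of the entries exceed $q'$, and then $T_{2h}\ge q'$. Hence both $t_h$ and $t_{2h}$ equal $q+o(1)$. This proves the formula for φ.

Any $a$ attaining the minimum that defines $T_h$ satisfies $a\le T_h$ and $T_{2h}\le(a+T_h)/2$. Hence $a=q+o(1)$. It follows that $a_y=q-\langle w,\mu\rangle+o(1)$ for both classes, so $b=(a_+-a_-)/2=o(1)$. Now apply (2). ∎

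## 3 Upper Bound on the Number of Local Solutions

For a unit vector $w$, let $c_y$ be the $\lceil h\rceil$-th largest of the numbers $\langle w,g_i\rangle$, $i\in M_y$. Let $J_y$ and $A_y$ be the indices in $M_y$ at which the number equals $c_y$ and exceeds $c_y$, respectively. Put $p_y=|J_y|\ge1$, $J=J_+\cup J_-$ and $A=A_+\cup A_-$. Then

$$h-p_y\le|A_y|<h. \tag{6}$$

**Proposition 3.1** *Let $h<\min_y m_y$. Almost surely, every local solution $w$ with $\phi(w)>0$ has the following properties.*

1. *We have $p_++p_-=n+1$, and the differences $g_i-g_j$ taken within $J_+$ and within $J_-$ span $w^\perp$.*
2. *There are $\lambda_j\in[0,1]$ such that*

$$P_w\Big(\sum_{i\in A}g_i+\sum_{j\in J}\lambda_jg_j\Big)=k\mu_w. \tag{7}$$

**Proof:** The maximizing weights in $T_h$ equal $1/h$ on $A_y$ and vanish outside $A_y\cup J_y$. Hence the subdifferential $\partial\phi(w)$ consists of vectors

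$$\frac1k\Big(\sum_{i\in A}g_i+\sum_{j\in J}\lambda_jg_j\Big)-\mu,\qquad \lambda_j\in[0,1],\quad \sum_{j\in J_y}\lambda_j=h-|A_y|.$$

By Proposition 2.1, the origin is an interior point of $P_w\partial\phi(w)$ in $w^\perp$. This gives (7). It also shows that the differences within the two classes, which lie in $w^\perp$, span it. Thus $p_++p_--2\ge n-1$.

Almost surely, any $n+2$ points that include both classes yield $n$ linearly independent differences within the classes. These cannot all lie in $w^\perp$, so $p_++p_-=n+1$. ∎

**Proposition 3.2** *Assume (A), and fix $s\ge0$. Let $N_s$ be the number of local solutions with $\phi(w)>0$ and $s(w)\ge s$. Then*

$$EN_s\le\exp\{\tfrac12(dL-ks)+o(k)\}.$$

**Proof:** Fix nonempty sets $J_y\subset M_y$ with $p_++p_-=n+1$. Let $\bar g_y$ be the centroid of the points in $J_y$. Let $\mathcal D$ be the σ-field generated by the centered points $g_j-\bar g_y$, $j\in J_y$, $y=\pm1$. These points determine two opposite unit normals. Let $w$ be one of them, chosen $\mathcal D$-measurably. By Proposition 3.1, it suffices to sum, over the sets $J_y$ and the two normals, the probability that (6), (7) and $s(w)\ge s$ all hold. Here $c_y=\langle w,\bar g_y\rangle$, and $A_y$ is defined from $c_y$ as before.

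The centroids and the points outside $J$ are independent of $\mathcal D$. Given $\mathcal D$, their components along $w$ are independent of their components in $w^\perp$. In particular, $c_y\sim N(0,1/p_y)$. The event $\mathcal E$ that (6) holds for both classes depends only on the components along $w$.

*The cost of (7).* Suppose that $s>0$, and fix $0<\delta<\sqrt s$. Let $v=\mu_w/\|\mu_w\|$ and $Y^2=\sum_{j\in J}\langle v,g_j\rangle^2$. (If $\mu_w=0$, choose any $\mathcal D$-measurable unit $v\perp w$.) If (7) holds and $s(w)\ge s$, then

$$\sqrt{n+1}\,Y>\delta k\qquad\text{or}\qquad\sum_{i\in A}\langle v,g_i\rangle\ge(\sqrt s-\delta)k. \tag{8}$$

Given $\mathcal D$ and all components along $w$, the last sum is $N(0,|A|)$, and $|A|\le k$ on $\mathcal E$. So the second event has conditional probability at most $\exp(-k(\sqrt s-\delta)^2/2)$ on $\mathcal E$.

The variable $Y$ is independent of $\mathcal E$. It is at most the operator norm of the centered matrix plus $(\sum_yp_y\langle v,\bar g_y\rangle^2)^{1/2}$. The first term is at most the norm of a standard Gaussian $(n+1)\times n$ matrix, whose mean is at most $2\sqrt{n+1}$. The square of the second has the $\chi^2_2$ law. Therefore

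$$P(Y>2\sqrt{n+1}+2t)\le2e^{-t^2/2}.$$

Since $k/n\to\infty$, the first event in (8) has probability eventually smaller than $e^{-Ck}$, for every constant $C$. As δ is arbitrary, the probability that we have to sum is at most

$$P(\mathcal E)\exp(-ks/2+o(k)).$$

This also holds trivially for $s=0$.

*The sum of $P(\mathcal E)$.* The two classes contribute independent factors. Consider one class, with $M=m_y$ and $p=p_y$. Sum its factor over the $\binom Mp$ choices of $J_y$, and substitute $x=\Psi(c_y)$. The result is

$$S_y(p)=\sum_{h-p\le j<h}\frac{M!\,\sqrt p\,(2\pi)^{(p-1)/2}}{p!\,j!\,(M-p-j)!}\int_0^1\psi(\Psi^{-1}(x))^{p-1}x^j(1-x)^{M-p-j}\,dx .$$

For $q\ge1$ and $x=\Psi(c)$, (3) gives

$$\psi(c)=E[\gamma1_{\{\gamma>c\}}]\le qx+\nu/q\le2q\max(x,\nu).$$

Bound $\max(x,\nu)^{p-1}$ by $x^{p-1}+\nu^{p-1}$, and evaluate the two beta integrals. Each summand is then at most

$$\frac{\sqrt p\,(2\sqrt{2\pi}\,q)^{p-1}}{p!}\Big(\frac{(j+p-1)!}{j!}+\frac{\nu^{p-1}M!}{(M-p+1)!}\Big).$$

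Both terms in the parentheses are at most $k^{p-1}$ once $h\ge n$. There are $p$ summands, so $S_y(p)\le2\sqrt p\,(6qk)^{p-1}/(p-1)!$. By the binomial theorem,

$$2\sum_{p_++p_-=n+1}S_+(p_+)S_-(p_-)\le4(n+1)\frac{(12qk)^d}{d!}.$$

The logarithm of the right-hand side is at most $d\ln q+d\ln(k/d)+O(d)=dL/2+o(k)$. ∎

## 4 Lower Bound on the Number of Local Solutions

Throughout this section we assume (A) and fix $0<\eta\le1/100$. Constants may depend on η and Δ. Put $\vartheta=\eta/(2q)$, and define the barrier around a unit vector $w$ by

$$D(w)=\min_{v\perp w,\ \|v\|=1}\phi(w\cos\vartheta+v\sin\vartheta)-\phi(w).$$

If $D(w)>0$, the minimum of φ over the cap of angular radius ϑ around $w$ is attained in its interior. That cap then contains a local solution.

We first change the law of the data so that a barrier around $w$ becomes typical. We then show that, under the original law, many directions look as if this change had been made.

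### 4.1 Planting a Barrier

Define $q<q_2<q_1$ by $\Psi(q_1)=(1-\eta)\nu$ and $\Psi(q_2)=(1-\eta+\eta^2)\nu$. By (3),

$$q_1-q_2\le2\eta^2/q,\qquad q_1=q+o(1).$$

Let $Q_w$ be the law under which the $g_i$ are independent, with the following density relative to $N(0,I_n)$:

$$\ell_w(g)=\begin{cases}\exp(\langle\mu_w,g\rangle-s(w)/2)&\text{if }\langle w,g\rangle>q_1\quad\text{(the tail)},\\[2pt](3/\eta)\exp(\langle\mu_w,g\rangle-s(w)/2)&\text{if }q_2<\langle w,g\rangle\le q_1\quad\text{(the slab)},\\[2pt]c_0&\text{otherwise.}\end{cases}$$

The tail and the slab have planted probabilities $(1-\eta)\nu$ and $3\eta\nu$. The normalizing constant

$$c_0=\frac{1-(1+2\eta)\nu}{1-(1-\eta+\eta^2)\nu}$$

lies in $[1-\nu,1]$ for $\nu\le1/2$. Let $\Lambda_w=\prod_i\ell_w(g_i)$ be the likelihood ratio.

The exponential factor cancels the slope of φ caused by μ. The extra points in the slab create the barrier.

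**Proposition 4.1** *With $Q_w$-probability $1-o(1)$, uniformly in $w$,*

$$D(w)\ge\frac{\eta^2}{8q}\qquad\text{and}\qquad\ln\Lambda_w\le k\Big(\frac{1+2\eta}2s(w)+3\eta\ln\frac3\eta+\eta\Big).$$

**Proof:** All estimates below hold with $Q_w$-probability $1-o(1)$, uniformly in $w$. In this proof, $A_y$ and $B_y$ denote the indices of class $y$ in the tail and in the slab. Since $h\to\infty$,

$$|A_y|=(1-\eta+o(1))h,\qquad|B_y|=(3\eta+o(1))h .$$

Thus $j_y:=h-|A_y|=(\eta+o(1))h$ lies between $0$ and $\lfloor|B_y|/2\rfloor$.

Condition on all the numbers $\langle w,g_i\rangle$. For $i\in A_y\cup B_y$, the vectors $P_wu_i$ are then independent standard Gaussian vectors in $w^\perp$. Since $d/h\to0$,

$$\frac1h\Big\|\sum_{i\in A_y}P_wu_i\Big\|=o(1). \tag{9}$$

For a standard Gaussian $\xi\in\mathbb R^N$ with $N\ge2$, we have $ET_{\lfloor N/2\rfloor}(\xi)\ge1/\sqrt\pi$. To see this, average the larger entries of $\lfloor N/2\rfloor$ disjoint pairs. Hence (5) and the monotonicity of $T_j$ give

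$$\min_{v\perp w,\ \|v\|=1}T_{j_y}\big((\langle v,u_i\rangle)_{i\in B_y}\big)\ge1/\sqrt\pi-o(1). \tag{10}$$

Taking $a=q_1$ in the definition of $T_h$, and using (3) and Markov's inequality, also gives $\phi(w)\le q+\Delta+o(1)$.

Fix a unit vector $v\perp w$. In class $y$, put weight $1/h$ on each point of $A_y$. Distribute the remaining weight $j_y/h$ over $B_y$ in proportion to the maximizing weights in (10). These weights are feasible in (4).

In direction $w$, they fall short of the optimum by at most $(j_y/h)(q_1-q_2)\le(2\eta^3+o(1))/q$. In direction $v$, they give at least $\eta/\sqrt\pi-o(1)$, by (9) and (10). Therefore, for all $v$ simultaneously,

$$\phi(w\cos\vartheta+v\sin\vartheta)\ge\Big(\phi(w)-\frac{2\eta^3+o(1)}q\Big)\cos\vartheta+\Big(\frac\eta{\sqrt\pi}-o(1)\Big)\sin\vartheta .$$

Using $1-\cos\vartheta\le\vartheta^2/2$ and the upper bound on $\phi(w)$, we obtain

$$qD(w)\ge\eta^2\Big(\frac1{2\sqrt\pi}-\frac18-2\eta\Big)-o(1).$$

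The number in parentheses exceeds $0.137$, which proves the first claim.

For the second claim, note that $\ln c_0\le0$. There are $(1+2\eta+o(1))k$ points in the tail or the slab. Their terms $\langle\mu_w,g_i\rangle-s(w)/2$ are conditionally independent, with law $N(s(w)/2,s(w))$. Each of the $(3\eta+o(1))k$ slab points adds $\ln(3/\eta)$. Chebyshev's inequality finishes the proof. ∎

### 4.2 From Planted to Typical Barriers

**Proposition 4.2** *Eventually, for all unit vectors $w,w'$ whose angle lies in $[q^{\eta-1},2\eta]$,*

$$E[\Lambda_w\Lambda_{w'}]\le\exp(k/q^8).$$

**Proof:** Let $H=\{g:\langle w,g\rangle>q\}$ and $f(g)=(1+(3/\eta)e^{\langle\mu_w,g\rangle})1_H(g)$. Define $H'$ and $f'$ from $w'$ in the same way. Then $|\ell_w-1|\le f+\nu$, and $Ef=O(\nu)$ because $\mu_w\perp w$. Hence

$$E[\ell_w\ell_{w'}]=1+E[(\ell_w-1)(\ell_{w'}-1)]\le1+E[ff']+O(\nu^2).$$

The expectation $E[ff']$ is a linear combination, with bounded coefficients, of the four quantities

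$$E[e^{\langle\zeta,g\rangle}1_{H\cap H'}]=e^{\|\zeta\|^2/2}P(g+\zeta\in H\cap H'),\qquad\zeta\in\{0,\ \mu_w,\ \mu_{w'},\ \mu_w+\mu_{w'}\}.$$

Let $\rho=\|w-w'\|$, so that $q\rho\ge q^\eta/2\to\infty$. We have $\langle w+w',\mu_w\rangle=\langle w'-w,\mu_w\rangle\le\Delta\rho$, and likewise for $\mu_{w'}$. So $g+\zeta\in H\cap H'$ implies $\langle w+w',g\rangle>2q-2\Delta\rho$. Since $\|w+w'\|=2\sqrt{1-\rho^2/4}$, this event has probability at most

$$\Psi\big((q-\Delta\rho)(1+\rho^2/8)\big)\le\Psi(q+q\rho^2/16)\le\nu\exp(-q^{2\eta}/64)$$

for large $q$. Also $\nu\le e^{-q^2/2}$. Thus $E[\ell_w\ell_{w'}]\le1+\nu q^{-8}$ eventually. Raise this to the power $m$. ∎

**Proposition 4.3** *Assume (A) with $\tau<\infty$. Fix $\varepsilon,\delta>0$ and $s\in[0,\Delta^2]$ with $\tau s<1$. Let $w_0$ be a deterministic unit vector with $s(w_0)=s$. W.h.p., at least*

$$\exp\{\tfrac12dL(1-\tau s-\delta)\}$$

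*local solutions lie within angle ε of $w_0$.*

**Proof:** Put $I=\frac{1+2\eta}2(s+\Delta^2\eta)+3\eta\ln(3/\eta)+\eta$, which tends to $s/2$ as $\eta\to0$. Choose $\eta\le\min\{\varepsilon/2,1/100\}$ so small that

$$1-\eta-2\tau I>\max\{0,\ 1-\tau s-\delta\}. \tag{11}$$

Take a maximal family $w_1,\dots,w_N$ within angle η of $w_0$ whose pairwise angles are at least $q^{\eta-1}$. The area of a cap of radius $t\le\pi/2$ is proportional to $\int_0^t\sin^{d-1}$, which lies between $(2/\pi)^{d-1}t^d/d$ and $t^d/d$. Comparing areas gives $N\ge(\eta q^{1-\eta}/2)^d$. Hence

$$\ln(Ne^{-kI})\ge\tfrac12dL\,(1-\eta-2\tau I-o(1))\to\infty. \tag{12}$$

For large $q$, the caps of radius ϑ around the $w_l$ are disjoint and lie within angle ε of $w_0$. Let $r=\lfloor Ne^{-kI}/4\rfloor$, and let $D^*$ be the $r$-th largest of $D(w_1),\dots,D(w_N)$. By (11) and (12), it suffices to show that $D^*>0$ w.h.p.

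Let $\mathcal E_l$ be the event that $D(w_l)\ge\eta^2/(8q)$ and $\Lambda_{w_l}\le e^{kI}$. Put

$$Z=\sum_{l=1}^N\Lambda_{w_l}1_{\mathcal E_l}.$$

Since $s(w_l)\le s+\Delta^2\eta$, Proposition 4.1 gives $EZ=\sum_lQ_{w_l}(\mathcal E_l)=(1-o(1))N$. The diagonal terms of $EZ^2$ are at most $e^{kI}$ each, and Proposition 4.2 bounds the others. With (12), this yields

$$\frac{EZ^2}{(EZ)^2}\le(1+o(1))\Big(\frac{e^{kI}}N+e^{k/q^8}\Big)=(1+o(1))\,e^{k/q^8}. \tag{13}$$

Eventually, $Z\ge EZ/2$ forces at least $r$ of the events $\mathcal E_l$ to occur, and then $D^*\ge\eta^2/(8q)$. By passing to subsequences, we may treat two cases separately.

*Case $k\le q^7$.* The ratio in (13) tends to one. By Chebyshev's inequality, $Z\ge EZ/2$ w.h.p.

*Case $k>q^7$.* Put $t=\eta^2/(16q)$. By the Paley–Zygmund inequality, eventually

$$P(D^*\ge2t)\ge\tfrac18e^{-k/q^8}. \tag{14}$$

Each $\phi(w)$ equals $-\langle w,\mu\rangle$ plus a maximum of forms $\sum_i\lambda_i\langle w,g_i\rangle$ with $\|\lambda\|^2\le1/k$. It is therefore $k^{-1/2}$-Lipschitz in $(g_1,\dots,g_m)$. So each $D(w_l)$ is $2k^{-1/2}$-Lipschitz, and the same holds for the order statistic $D^*$.

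If $ED^*<t$, concentration would bound the left-hand side of (14) by

$$e^{-kt^2/8}=\exp\big(-\eta^4k/(2048q^2)\big).$$

This is eventually smaller than the right-hand side, because $k/q^2\to\infty$ and $q^6\to\infty$. Thus $ED^*\ge t$. Applying concentration to the lower tail gives $P(D^*\le t/2)\le e^{-kt^2/32}\to0$. ∎

In both cases, $D^*\ge\eta^2/(32q)$ w.h.p. The local solutions that we have counted are therefore surrounded by barriers of height at least a constant times $1/\sqrt{\ln(1/\nu)}$. No continuous descent path from one of the $r$ centers leaves its cap.

## 5 Number and Test Errors of Local Minimizers

### 5.1 The Threshold

**Theorem 5.1** *Assume (A). Let $U$ be a deterministic closed spherical cap. Suppose that its angular radius is a fixed positive number and that its center makes a fixed angle with μ. Put $s_U=\min_{w\in U}s(w)$, and let $N(U)$ be the number of local solutions in $U$.*

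1. *If $\tau<\infty$ and $\tau s_U<1$, then $\ln N(U)/(dL/2)\to1-\tau s_U$ in probability.*
2. *If $s_U>0$ and $\tau s_U>1$, where $\tau=\infty$ is allowed, then $N(U)=0$ w.h.p.*

**Proof:** By Proposition 2.2, w.h.p. φ is positive on the whole sphere, and then $N(U)\le N_{s_U}$. Proposition 3.2 and Markov's inequality give the second statement and the upper bound in the first.

For the lower bound, choose an interior point $w_0$ of $U$ on a great circle through the center of $U$ and $\mu/\Delta$. Take it at a fixed position on this circle, with $s(w_0)$ as close to $s_U$ as desired. Apply Proposition 4.3 to a small cap around $w_0$ that lies inside $U$. ∎

**Theorem 5.2** *Assume (A) with $\tau<\infty$. The set of test errors of the local minimizers of (1) converges in probability, in the Hausdorff distance, to*

$$\{\Psi(x):\ |x|\le\Delta,\ \ \tau(\Delta^2-x^2)\le1\}.$$

**Proof:** By Proposition 2.2, it suffices to prove the corresponding statement for the values $x=\langle w,\mu\rangle$ at local solutions. For each fixed $s$ with $\tau s>1$, Propositions 2.2 and 3.2 show that w.h.p. no local solution has $\Delta^2-x^2\ge s$.

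Conversely, the values $x$ with $\tau(\Delta^2-x^2)<1$ are dense in the limiting set. Choose a finite net of such values and a direction $w_0$ for each. Apply Proposition 4.3 to each direction. ∎

For example, let $\Delta=2$, so that the Bayes error is about 2.3%. For $\tau\le1/4$, the limiting errors fill the interval from 2.3% to 97.7%. For $\tau=1$, they fill the intervals from 2.3% to 4.2% and from 95.8% to 97.7%. For every finite τ, the caps around the best direction $\mu/\Delta$ and the worst direction $-\mu/\Delta$ have the same exponent in Theorem 5.1.

One might try to repair a local solution by choosing the better of $w$ and $-w$. Fix $0<\omega<\pi/2$. Under (A), Propositions 3.2 and 4.3 show that the sharp sample size for all local solutions to lie within angle ω of $\pm\mu$ is

$$m\sim\frac{(n-1)\ln\ln(1/\nu)}{\nu\,\Delta^2\sin^2\omega}.$$

The global minimizer is consistent as soon as $m\gg n/\nu$.

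The theorems hold along every sequence satisfying (A), so they are uniform in the dimension. Fix $\tau\in(0,\infty)$ and a tolerance $\delta>0$. For every fixed β close enough to one, every $n\ge2$ and $m=\lceil\tau dL/\nu\rceil$, their conclusions hold up to δ with probability at least $1-\delta$. Otherwise a sequence of counterexamples would satisfy (A). This includes fixed β with $m$ proportional to $n$.

### 5.2 Arbitrary β and Sample Size

When $\tau=\infty$, or when β is fixed and $m/n\to\infty$, we do not prove that bad local minimizers exist w.h.p. In expectation, however, the following comparison holds without any limit.

**Proposition 5.3** *Let $n\ge2$, and suppose that $h<\min_y m_y$ and that $h$ is not an integer. Consider the local minimizers of (1) with positive objective value. For every $t<1/2$, the expected number with test error at least $1-t$ is at least the expected number with test error at most $t$.*

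**Proof:** Since $h$ is not an integer, $w$ determines $b=(c_+-c_-)/2$. By Proposition 3.1, it suffices to compare the two counts for fixed sets $J_+,J_-$. These sets determine a $\mathcal D$-measurable pair of normals $\pm w$.

Reflect every $g_i$ in $w^\perp$. This fixes the centered points of $J$, and given $\mathcal D$ it preserves the law of the centroids and of the other points. It is therefore a measure-preserving involution.

Suppose that $w$ is a local solution for the original data, with $\phi(w)>0$ and $R(w,b)\le t$. Then $\langle w,\mu\rangle>0$ by (2). For the reflected data at $-w$, the numbers $c_y$, the sets $A_y$ and $J_y$, and the directional derivatives along $w^\perp$ are unchanged. The objective value increases by $2\langle w,\mu\rangle$.

By Proposition 2.1, $-w$ is a local solution for the reflected data, with the same $b$. Finally, $R(-w,b)=1-R(w,b)$ by (2). ∎

## 6 Concluding Remarks

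For two isotropic Gaussian classes with $\beta\to1$ and $\nu m/n\to\infty$, we have located the local minimizers of β-SVC and found the exponent of their typical number for every finite τ. In this regime, Takeda's suggestion that a global solution may predict better holds with the largest possible gap in the direction $w$. The global minimizer tends to the best direction, while some local minimizers tend to the worst. The CVaR value ranks these classifiers correctly, by Proposition 2.2. Local optimality alone does not separate them.

These are existence results. They do not say that a particular algorithm, started at random or from a ν-SVC solution, reaches a bad local minimizer. The factor $\ln\ln(1/\nu)$ grows very slowly, so the constants should not be read as predictions for small data sets.

It remains open whether bad local minimizers exist with high probability for fixed β and arbitrarily large $m/n$. The corresponding questions for other covariances, nonlinear kernels and nonconvex β-SVR are also not treated here.
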